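# Washout Filters Turn a Uniform Jacobian Test into Global Stability for Low-Gain Optimal Steady-State Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider low-gain control of globally Lipschitz plants whose equilibria are uniformly globally exponentially stable. Suppose that the Jacobians of the reduced closed-loop dynamics lie in a compact set of matrices with no eigenvalue in $[0,\infty)$. We show that an explicit bank of linear washout filters, attached to each controller state, makes the closed loop globally exponentially stable at sufficiently low gain. No monotonicity or contraction is required, and the eigenvalue condition is necessary for such filters. For optimal steady-state control, this reduces convex costs to quadratic ones. Fix compact convex sets of cost Hessians, with the input cost strongly convex. If one smooth low-gain controller solves the problem locally for all quadratic costs in this class, then a linear controller with the same communication structure solves it globally for the whole class. The guaranteed convergence rate is small, but in the worst case no smooth time-invariant controller improves its exponent by more than a constant factor.

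## I. Introduction

Optimal steady-state (OSS) control uses feedback to hold a plant at the solution of an optimization problem whose data depend on unmeasured disturbances [1]–[3]. The framework of [2] converts this task into a stabilization problem and leaves the designer free to choose a centralized or distributed architecture. For quadratic costs the closed loop is linear, and a design can be checked by computing eigenvalues. For other convex costs it is nonlinear. Simpson-Porco [1] constructed several low-gain stabilizers for this case, each with its own stability argument.

It is natural to ask whether non-quadratic costs make the problem harder at all. If an architecture works locally for every quadratic cost in a class, can it be made to work globally for every convex cost in that class?

The same question arises in low-gain integral control. For linear plants, an eigenvalue test on the DC gain is sufficient [4], [5]. For nonlinear plants, the general results known to us require strong monotonicity [6] or contraction [7], [8] of the reduced dynamics. Robustness guarantees for feedback optimization likewise rest on monotonicity [9], and the recent estimator-based design [10] relies on a gradient flow and a dynamic plant model. There is a reason for such hypotheses. The assertion that Hurwitz Jacobians imply global stability is the Markus–Yamabe conjecture [11], which is false even for a linear system in feedback with one slope-bounded scalar nonlinearity [12].

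*Contributions:* We show that a linear modification of the controller removes this obstruction. Plants are assumed to be globally Lipschitz and uniformly globally exponentially stable.

1. If the Jacobians of the reduced dynamics lie in a compact set with no eigenvalue in $[0,\infty)$, then an explicit washout bank gives global exponential stability at low gain (Theorem III.2). The condition is exact for washout banks (Corollary III.4).
2. For compact convex classes of cost Hessians with a strongly convex input cost, local solvability of the quadratic OSS problems by one $C^1$ low-gain controller is equivalent to global solvability of all the convex ones by one LTI low-gain controller (Theorem IV.1).
3. If the reduced dynamics are $C^1$ with Jacobians in a compact Hurwitz set, a nonlinear variant of the bank gives global stability and leaves the original design unchanged near equilibrium (Theorem IV.3).
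4. In terms of a condition number $\kappa$ and a resolvent bound $R$, the guaranteed rate is proportional to $(1+3\kappa)^{-15R}$. For $R\ge5$ and $\kappa\ge10$, an exponent linear in $R$ is unavoidable in the worst case for $C^1$ time-invariant controllers of any order (Theorem IV.4).

The ingredients have a history. Washout filters are a standard means of local stabilization which preserves equilibria [13], [14], and a single such filter is used to regularize convex-concave saddle flows [15]. Geometrically spaced filters approximate a fractional derivative [16], and lowering the fractional order enlarges the stability region of a *linear* system [17]. Regularizers with geometrically varying weights appear in convex optimization [18]. Our estimate of time increments is in the spirit of maximal regularity theory [19], and our lower bound uses conformal mapping as in [20]. To our knowledge, the global nonlinear results are new.

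## II. Problem Formulation

Consider the plant
$$
\dot x=f(x,u),\qquad y=h(x,u),\tag{1}
$$
with input $u\in\mathbb R^m$ and measurement $y$. Constant disturbances are absorbed into $f$ and $h$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and GES for globally exponentially stable.

**Assumption II.1 (Stable Plant).** The maps $f,h$ are globally Lipschitz. There are a globally Lipschitz map $\bar x$ with $f(\bar x(u),u)=0$ and constants $a>0$, $c_0\ge1$ such that, for every constant input $u$,
$$
|x(t)-\bar x(u)|\le c_0e^{-2at}|x(0)-\bar x(u)|.
$$

Every LTI plant with a Hurwitz state matrix satisfies this assumption, with constants independent of the disturbance. We will use a standard converse Lyapunov construction.

**Lemma II.1.** There is a globally Lipschitz function $S(x,u)$ with $|x-\bar x(u)|\le S\le c_0|x-\bar x(u)|$ such that, for locally Lipschitz inputs,
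$$
\dot S\le-aS+c_1|\dot u|\quad\text{a.e.},\tag{2}
$$
where $c_1$ is the Lipschitz constant of $S$ in $u$.

*Proof.* Let $\phi(t,x,u)$ be the flow for constant $u$, and set $S=\sup_{t\ge0}e^{at}|\phi(t,x,u)-\bar x(u)|$. The supremum may be restricted to $t\le a^{-1}\ln c_0$, so $S$ is globally Lipschitz by Grönwall's inequality. By definition, $S(\phi(t,x,u),u)\le e^{-at}S(x,u)$. Together these facts give (2). ∎

In OSS control, the plant has a globally Lipschitz output $z$ with steady-state value $\pi_z(u)$. The desired operating point solves
$$
\begin{aligned}
\text{minimize}\quad&f_0(\bar u)+g_0(\bar z)\\
\text{subject to}\quad&\bar z=\pi_z(\bar u),\qquad 0=H_z\bar z+H_u\bar u+w_c .
\end{aligned}\tag{3}
$$
For an LTI plant, $\pi_z(u)=Gu+w_z$. The offsets $w_z,w_c$ are unknown, and the controller measures
$$
y=\operatorname{col}\big(z,\ H_zz+H_uu+w_c,\ \nabla f_0(u),\ \nabla g_0(z)\big).\tag{4}
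$$

**Assumption II.2 (Problem Class).** The matrices $H_z,H_u$ and three nonempty compact sets $\mathcal Q_f,\mathcal Q_g,\mathcal G$ are given. The sets $\mathcal Q_f$ and $\mathcal Q_g$ are convex, and consist of symmetric positive definite and positive semidefinite matrices, respectively. For each $G\in\mathcal G$, the matrix $N_G:=H_zG+H_u$ has full row rank.

An *instance* consists of an offset $w_c$, a plant satisfying Assumption II.1 with $\pi_z\in C^1$ and $D\pi_z(u)\in\mathcal G$ for all $u$, and costs with Lipschitz gradients satisfying $\nabla^2f_0\in\mathcal Q_f$ and $\nabla^2g_0\in\mathcal Q_g$ almost everywhere. The sets can encode structure such as separability of the costs. A singleton $\mathcal G$ corresponds to a known DC gain, as in [1].

**Problem II.1 (Global OSS Control).** Design one controller, with a time constant $\tau$, such that for every instance and all sufficiently large $\tau$ the closed loop has a GES equilibrium which solves (3).

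### A. Review of Low-Gain OSS Control

A low-gain controller has the form
$$
\tau\dot\xi=f_c(\xi,y),\qquad u=k_c(\xi),\tag{5}
$$
where $\xi$ collects the states of the optimality model, the integrators and the stabilizer. The primal-dual, two-loop and LMI-based designs of [1] have this form, with $f_c$ linear in $\xi$ and in the measurement (4). Replacing the plant by its steady-state map $\pi(u):=h(\bar x(u),u)$ and rescaling time gives the *reduced dynamics*
$$
\dot\xi=F(\xi):=f_c\big(\xi,\pi(k_c(\xi))\big).\tag{6}
$$
The usual procedure is to find a Lyapunov function for (6) and then apply a singular perturbation argument. We will instead use only the solvability properties of the algebraic equations $\lambda\xi-F(\xi)=\text{const}$, for $\lambda\ge0$.

## III. Development of the Washout Stabilizer

### A. A Uniform Jacobian Test

For $L\ge\sigma>0$ and $R\ge1$, let $\mathcal F(L,\sigma,R)$ be the set of $L$-Lipschitz vector fields satisfying
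$$
(\lambda+\sigma)|\xi-\xi'|\le R\,\big|\lambda(\xi-\xi')-F(\xi)+F(\xi')\big|\tag{7}
$$
for all $\lambda\ge0$ and all $\xi,\xi'$. We write $\kappa:=L/\sigma$. If $-F$ is $\sigma$-strongly monotone, then (7) holds with $R=1$. For larger $R$, the dynamics (6) may be unstable.

Each $F\in\mathcal F(L,\sigma,R)$ has exactly one zero $\xi^\star$. Indeed, (7) with $\lambda=0$ shows that $F$ is injective with closed range, and the range is open by invariance of domain.

**Lemma III.1.** Let $\mathcal J$ be a compact set of real square matrices with no eigenvalue in $[0,\infty)$. Set $L=\max_{J\in\mathcal J}|J|$, choose $\sigma\in(0,L]$, and set
$$
R=\sup_{\lambda\ge0,\ J\in\mathcal J}(\lambda+\sigma)\,|(\lambda I-J)^{-1}|.
$$
Then $1\le R<\infty$. Every $C^1$ vector field with $DF(\xi)\in\mathcal J$ for all $\xi$ belongs to $\mathcal F(L,\sigma,R)$, as does every pointwise limit of such fields.

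*Proof.* The expression defining $R$ is continuous, and tends to $1$ uniformly on $\mathcal J$ as $\lambda\to\infty$. Hence $1\le R<\infty$.

Hadamard's theorem [21, Thm. 5.3.10] states that a $C^1$ self-map of a Euclidean space whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Apply it to $\xi\mapsto\lambda\xi-F(\xi)$. The inverse map is defined on the whole space and has derivative bounded by $R/(\lambda+\sigma)$, which gives (7). Both (7) and the Lipschitz bound pass to pointwise limits. ∎

### B. The Washout Bank

We modify (5) by adding $n$ washout filters:
$$
\begin{aligned}
\tau\dot\xi&=f_c(\xi,y)-\sum_{j=1}^n b_j(\xi-\zeta_j),\qquad u=k_c(\xi),\\
\tau T_j\dot\zeta_j&=\xi-\zeta_j,\qquad j=1,\dots,n.
\end{aligned}\tag{8}
$$
The added terms vanish in equilibrium. Each component of $\zeta_j$ interacts only with the same component of $\xi$, so no new communication is needed. The parameters are
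$$
\varepsilon=\frac1{10R},\qquad n=\left\lceil\frac{\ln(1+3\kappa)}{\ln(1+\varepsilon)}\right\rceil,\qquad b_j=\varepsilon\sigma(1+\varepsilon)^{n-j},\qquad T_j=\frac{4^j}{L}.\tag{9}
$$
Set $\alpha:=1/(2T_n)$ and $\lambda_i:=\sum_{j\ge i}b_j$. Since $\lambda_i+\sigma=\sigma(1+\varepsilon)^{n-i+1}$, we have
$$
b_i\le\frac{\lambda_i+\sigma}{10R},\qquad\lambda_1\ge3L,\qquad\alpha\le\frac L8.\tag{10}
$$
The inequality $\ln(1+\varepsilon)\ge0.95\,\varepsilon$, valid for $\varepsilon\le1/10$, also gives
$$
n\le1+11R\ln(1+3\kappa),\qquad\alpha\ge\frac L8(1+3\kappa)^{-15R}.\tag{11}
$$

**Theorem III.2 (Washout Stabilizer).** Let the plant satisfy Assumption II.1, let $f_c,k_c$ be globally Lipschitz, and suppose that the reduced vector field (6) lies in $\mathcal F(L,\sigma,R)$. Let $\ell$ be the product of the Lipschitz constants of $f_c$ in $y$ and of $h$ in $x$, and let $\ell_k$ be the Lipschitz constant of $k_c$. If
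$$
\tau\ge\tau^\star:=\frac{L+8c_1\ell\ell_k}{a},
$$
then the closed loop (1), (8), (9) is GES with rate $\alpha/\tau$. Its equilibrium is $\xi=\zeta_1=\dots=\zeta_n=\xi^\star$, $x=\bar x(k_c(\xi^\star))$.

The threshold $\tau^\star$ does not depend on $R$ or $\sigma$. The idea of the design is as follows. On the time scale $T_i$, the faster filters have settled and the slower ones are nearly frozen, so the loop approximately solves $\lambda_i\xi-F(\xi)=\text{const}$. The bank thus performs a continuation from $\lambda_1$, where the dynamics are contracting, down to $\lambda=0$. This extends the sequential loop closing of [1], [4] to many nested loops. The next lemma treats all of the time scales at once.

**Lemma III.3.** Let $F\in\mathcal F(L,\sigma,R)$ and $t_f>0$. Let $\xi,\zeta_1,\dots,\zeta_n$ be Lipschitz on $(-\infty,t_f]$, and all equal to the same constant vector for $t\le0$. With $d_j:=\xi-\zeta_j$, suppose that
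$$
\dot\xi=F(\xi)-\sum_jb_jd_j+q,\qquad T_j\dot\zeta_j=d_j\quad\text{a.e.},
$$
where $q$ is bounded. Then, in the norm $\|v\|:=\operatorname{ess\,sup}_{t\le t_f}e^{\alpha t}|v(t)|$,
$$
\|\dot\xi\|\le4\|q\|,\qquad b_j\|d_j\|\le2^{j+1}\|q\|,\qquad\|F(\xi)\|\le3\cdot2^n\|q\|.
$$

*Proof.* Define
$$
r:=F(\xi)-\sum_jb_jd_j,\qquad D_j:=b_j\|d_j\|,\qquad W:=\max_j2^{-j}D_j.
$$
All of the norms involved are finite, and $\dot\xi=r+q$ almost everywhere.

*Step 1: the filter signals are bounded by $r$.* For each $i$,
$$
\lambda_i\xi-F(\xi)=-r-\sum_{j<i}b_jd_j+\sum_{j\ge i}b_j\zeta_j.\tag{12}
$$
For $s>0$ write $\Delta_sv(t)=v(t)-v(t-s)$. By (7) with $\lambda=\lambda_i$, and by (10),
$$
10\,b_i|\Delta_s\xi(t)|\le\big|\Delta_s\big(\lambda_i\xi-F(\xi)\big)(t)\big|.
$$
We estimate the increments of $r$ and $d_j$ in (12) by their sizes, and those of $\zeta_j$ by their derivatives:
$$
\|\Delta_sv\|\le(1+e^{\alpha s})\|v\|,\qquad\|\Delta_s\zeta_j\|\le\frac{e^{\alpha s}-1}{\alpha}\,\frac{\|d_j\|}{T_j}.
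$$
This yields
$$
10\,b_i\|\Delta_s\xi\|\le(1+e^{\alpha s})\Big(\|r\|+\sum_{j<i}D_j\Big)+\frac{e^{\alpha s}-1}{\alpha}\sum_{j\ge i}\frac{D_j}{T_j}.\tag{13}
$$
Solving the filter equation shows that $d_i$ is an average of increments of $\xi$:
$$
d_i(t)=\int_0^\infty\Delta_s\xi(t)\,\frac{e^{-s/T_i}}{T_i}\,ds.
$$
Average (13) against this density. Since $\alpha T_i\le1/2$, the two coefficients have averages $1+(1-\alpha T_i)^{-1}\le3$ and $T_i(1-\alpha T_i)^{-1}\le2T_i$. Therefore
$$
10D_i\le3\|r\|+3\sum_{j<i}D_j+2\sum_{j\ge i}4^{i-j}D_j.
$$
Because $D_j\le2^jW$, the first sum is at most $2^iW$ and the second is at most $2\cdot2^iW$. Thus $10D_i\le3\|r\|+7\cdot2^iW$. Choosing $i$ with $D_i=2^iW$ gives $2^iW\le\|r\|$, and so
$$
W\le\tfrac12\|r\|.\tag{14}
$$

*Step 2: $r$ is bounded by $q$.* The signal $r$ is Lipschitz, and almost everywhere
$$
\dot r=-\lambda_1r+\frac{d}{dt}F(\xi)-\lambda_1q+\sum_j\frac{b_jd_j}{T_j}.
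$$
Here $|\frac d{dt}F(\xi)|\le L|r+q|$, and $\sum_jD_j/T_j\le LW\sum_j2^{-j}\le L\|r\|/2$ by (14). Since $r$ is bounded, variation of constants from $-\infty$ gives
$$
(\lambda_1-\alpha)\|r\|\le\tfrac32L\|r\|+(\lambda_1+L)\|q\|.
$$
By (10),
$$
\|r\|\le\frac{\lambda_1+L}{\lambda_1-13L/8}\,\|q\|\le3\|q\|.
$$
The three claims now follow from $\dot\xi=r+q$, from (14), and from $F(\xi)=r+\sum_jb_jd_j$. ∎

*Proof of Theorem III.2.* The closed loop is globally Lipschitz, so solutions exist for all $t\ge0$. Measure time in units of $\tau$. Let $X$ be the deviation of the full state from the stated equilibrium, and let $C$ denote constants independent of the solution and of the horizon $t_f$.

To remove the filter initial conditions, set
$$
\tilde\zeta_j(t)=\zeta_j(t)-e^{-t/T_j}\big(\zeta_j(0)-\xi(0)\big),
$$
and extend $\xi$ and $\tilde\zeta_j$ to $t<0$ by the constant $\xi(0)$. These signals satisfy the hypotheses of Lemma III.3, with $q=-F(\xi(0))$ for $t<0$ and
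$$
q=f_c(\xi,y)-F(\xi)+\sum_jb_je^{-t/T_j}\big(\zeta_j(0)-\xi(0)\big)\quad\text{for }t\ge0.
$$
We have $|f_c(\xi,y)-F(\xi)|\le\ell S$ and $\alpha<1/T_j$. Taking $\|S\|$ over $[0,t_f]$, it follows that
$$
\|q\|\le\ell\|S\|+C|X(0)|.
$$
In the new time variable, (2) gives $\dot S\le-a\tau S+c_1\ell_k|\dot\xi|$. Hence, by Lemma III.3,
$$
\|S\|\le S(0)+\frac{4c_1\ell_k}{a\tau-\alpha}\|q\|.
$$
Since $a\tau-\alpha>8c_1\ell\ell_k$, these inequalities give $\|q\|\le\frac12\|q\|+C|X(0)|$. Thus $\|q\|$ and $\|S\|$ are at most $C|X(0)|$.

Lemma III.3 gives the same bound for $\|\xi-\tilde\zeta_j\|$ and $\|F(\xi)\|$, and (7) gives $|\xi-\xi^\star|\le(R/\sigma)|F(\xi)|$. As $\bar x$ and $k_c$ are Lipschitz, we conclude that $|X(t)|\le Ce^{-\alpha t}|X(0)|$ on $[0,t_f]$. The horizon was arbitrary. ∎

By the *filtered dynamics* of a vector field $F$ we mean (8) with $\tau=1$ and with $f_c(\xi,y)$ replaced by $F(\xi)$.

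**Corollary III.4 (Markus–Yamabe Property).** For a compact set $\mathcal J$ of real square matrices, the following are equivalent:

(i) no $J\in\mathcal J$ has an eigenvalue in $[0,\infty)$;

(ii) for some $n$ and $b_j,T_j>0$, the filtered dynamics of every $C^1$ field with $DF(\xi)\in\mathcal J$ for all $\xi$ are GES;

(iii) for some $n$ and $b_j,T_j>0$, the filtered dynamics of every linear field $J\xi$, $J\in\mathcal J$, are exponentially stable.

*Proof.* Lemma III.1 and Theorem III.2, with $f_c$ independent of $y$, give (i)⇒(ii). The implication (ii)⇒(iii) is immediate.

Suppose that $Jv=\lambda v$ with $\lambda\ge0$ and $v\ne0$. The function $\psi(s)=s+\sum_jb_jT_js/(1+T_js)$ is continuous on $[0,\infty)$, vanishes at $0$, and tends to infinity. Thus $\psi(s)=\lambda$ for some $s\ge0$. Then $\xi=e^{st}v$, $\zeta_j=\xi/(1+T_js)$ is a solution which does not decay, so (iii) fails. ∎

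## IV. Stabilizers for Global OSS Control

### A. From Quadratic to Convex Costs

A *quadratic instance* has the static plant $z=Gu+w_z$ and the costs
$$
f_0(u)=\tfrac12u^{\mathsf T}Q_fu+v_f^{\mathsf T}u,\qquad g_0(z)=\tfrac12z^{\mathsf T}Q_gz+v_g^{\mathsf T}z,
$$
where $(G,Q_f,Q_g)\in\mathcal G\times\mathcal Q_f\times\mathcal Q_g$. With $p=\operatorname{col}(w_z,w_c,v_f,v_g)$, its measurement is
$$
y=Mu+Ep,\qquad M=\operatorname{col}(G,\ N_G,\ Q_f,\ Q_gG),\tag{15}
$$
for a matrix $E$ which depends on $Q_g$. The KKT matrix is nonsingular by Assumption II.2, so the optimizer $u^\star(p)$ is unique and linear in $p$.

**Theorem IV.1 (Quadratic Costs Suffice).** Under Assumption II.2, the following are equivalent.

(i) There is a single controller (5), with $f_c,k_c\in C^1$, with the following property. For each $(G,Q_f,Q_g)$ and all sufficiently small $p$, the reduced dynamics have a unique equilibrium, which is locally exponentially stable and optimal.

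(ii) There is an LTI controller $\tau\dot\xi=A_c\xi+B_cy$, $u=C_c\xi$ such that no matrix $A_c+B_cMC_c$, with $M$ as in (15), has an eigenvalue in $[0,\infty)$, and such that the equilibrium of every quadratic instance is optimal.

(iii) There is an LTI controller which solves Problem II.1.

One passes from (i) to (ii) by linearization, and from (ii) to (iii) by adding the washout bank.

Neither operation creates a communication link. Thus any distributed architecture which works locally for the quadratic costs can be made to work globally for the whole class, including its nonlinear plants. For particular designs, such as the LMI design of [1], convexity supplies a Lyapunov function directly. The theorem requires no such structure.

*Proof.* (i)⇒(ii). When $p=0$, the optimizer is $u=0$, where $y=0$. The equilibrium $\xi^\circ$ for one triple $(G,Q_f,Q_g)$ therefore satisfies $k_c(\xi^\circ)=0$ and $f_c(\xi^\circ,0)=0$. Hence it is the equilibrium for every triple.

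Let $(A_c,B_c,C_c)$ be the linearization of the controller at $(\xi^\circ,0)$. By local exponential stability, each $J=A_c+B_cMC_c$ is Hurwitz. By the implicit function theorem, the equilibrium $\xi(p)$ is $C^1$ near $p=0$, with derivative $-J^{-1}B_cE$ there. Differentiate $k_c(\xi(p))=u^\star(p)$ at $p=0$. Since $u^\star$ is linear,
$$
-C_cJ^{-1}B_cEp=u^\star(p)\quad\text{for every }p.
$$
The left side is the equilibrium input under the linearized controller, which proves (ii).

(ii)⇒(iii). The set $\mathcal J=\{A_c+B_cMC_c\}$ is compact. Choose the bank (9) from the constants of Lemma III.1, and fix an instance. Mollifying $f_0$ and $g_0$ gives smooth costs whose gradients converge uniformly to the original ones. Their Hessians remain in the closed convex sets $\mathcal Q_f$ and $\mathcal Q_g$. The reduced field $F$ is therefore a pointwise limit of $C^1$ fields with Jacobians in $\mathcal J$. By Lemma III.1 and Theorem III.2, the closed loop is GES for $\tau\ge\tau^\star$.

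It remains to show that $C_c\xi^\star$ solves (3). For any $u^\circ$, define a *matching* quadratic instance as follows. Keep $w_c$, set $G=D\pi_z(u^\circ)$ and $w_z=\pi_z(u^\circ)-Gu^\circ$, and take any admissible Hessians. Choose $v_f,v_g$ so that the cost gradients agree with the true ones at $(u^\circ,\pi_z(u^\circ))$. At $u^\circ$, the two instances have the same steady-state measurement and the same KKT conditions.

First take $u^\circ=C_c\xi^\star$. Then $\xi^\star$ is the equilibrium of the matching instance, so $u^\circ$ is optimal for that instance and hence feasible for (3). The objective of (3) is coercive in $u$, because $f_0$ is strongly convex, $g_0$ is convex and $\pi_z$ is Lipschitz. Thus (3) has a minimizer.

Now let $u^\circ$ be any minimizer. It satisfies the KKT conditions, since $N_G$ has full row rank. It is therefore optimal for its matching instance, whose equilibrium $\xi$ must satisfy $C_c\xi=u^\circ$. The measurements agree at $u^\circ$, so $F(\xi)=0$. Hence $\xi=\xi^\star$ and $u^\circ=C_c\xi^\star$.

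(iii)⇒(i). A quadratic instance, with a dummy plant state $\dot x=-x$, is an instance. Apart from that state and the time scale, its closed loop is the reduced dynamics. ∎

### B. Stabilization under a Rank Condition

Davison's theorem [4] says that an invertible DC gain is all that is needed to regulate a stable square LTI plant. The following is a robust and nonlinear counterpart. It applies, in particular, when $e$ is the output of a static optimality model with $m$ error signals.

**Corollary IV.2.** Let $\mathcal M\subset\mathbb R^{m\times m}$ be compact and star-shaped about $M_0\in\mathcal M$; for example, $\mathcal M$ may be convex. Consider all plants satisfying Assumption II.1 with $y=e\in\mathbb R^m$, $\pi\in C^1$ and $D\pi(u)\in\mathcal M$ for all $u$.

If every $M\in\mathcal M$ is invertible, then the controller $\tau\dot\xi=-e$, $u=M_0^{-1}\xi$, with one fixed washout bank, gives each such plant a GES equilibrium with $e=0$ for all $\tau\ge\tau^\star$. Otherwise, some such plant has no equilibrium with $e=0$.

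*Proof.* The reduced Jacobians are $-MM_0^{-1}$. For $\lambda\ge0$,
$$
\lambda I+MM_0^{-1}=(1+\lambda)\,\frac{\lambda M_0+M}{1+\lambda}\,M_0^{-1},
$$
and the middle factor belongs to $\mathcal M$. Lemma III.1 and Theorem III.2 give the first claim. If $M$ is singular, take $e=Mu+w$ with $w\notin\operatorname{range}M$. ∎

The filters cannot be replaced by a better constant gain. Let $J_0$ be the planar rotation by $90^\circ$, and let $\mathcal M$ be the union of the segments from $I$ to $\pm J_0$. Corollary IV.2 applies. However, no $K$ makes both $-J_0K$ and $J_0K$ Hurwitz, since their traces sum to zero.

### C. Retaining the Local Design

The bank slows down a design which may already perform well near equilibrium. When the Jacobians are Hurwitz, it can be switched off there. This unites a local and a global controller in the spirit of [22], without knowledge of the equilibrium. With $d=\operatorname{col}(d_1,\dots,d_n)$ and $d_j=\xi-\zeta_j$, consider
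$$
\begin{aligned}
\tau\dot\xi&=f_c(\xi,y)-\theta\sum_jb_jd_j,\qquad u=k_c(\xi),\\
\tau T_j\dot\zeta_j&=\max\{\theta,\theta_0\}\,d_j,\qquad\theta=\min\big\{1,\max\{0,|d|/\eta-1\}\big\}.
\end{aligned}\tag{16}
$$
Unlike (8), this controller requires the scalar $\theta$ to be shared among all controller states.

**Theorem IV.3 (Locally Inactive Filters).** Let the plant satisfy Assumption II.1, and let $f_c,k_c$ be globally Lipschitz. Suppose that $F$ is $C^1$, with Jacobians in a compact set of Hurwitz matrices, and choose the bank by Lemma III.1 and (9). Then there are $\theta_0\in(0,1]$ and $\tau_1\ge\tau^\star$ such that, for each $\tau\ge\tau_1$ and all sufficiently small $\eta>0$, the closed loop (1), (16) is GES at the equilibrium of Theorem III.2. In particular, along every solution $(x,\xi)$ obeys the original equations (1), (5) after a finite time.

*Proof.* Shift $\xi^\star$ to the origin and measure time in units of $\tau$. We first find a region of attraction which does not depend on $\eta$.

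Let $J=DF(0)$, and let $P\succ0$ solve $PJ+J^{\mathsf T}P=-3I$. Then $2\xi^{\mathsf T}PF(\xi)\le-2|\xi|^2$ near the origin. Set
$$
\theta_0=\min\Big\{1,\frac1{\lambda_1|P|}\Big\},\qquad\theta'=\max\{\theta,\theta_0\},\qquad V=\xi^{\mathsf T}P\xi+\sum_jb_jT_j\zeta_j^{\mathsf T}P\zeta_j.
$$
Using $\zeta_j=\xi-d_j$, we find that
$$
\dot V=2\xi^{\mathsf T}Pf_c(\xi,y)+2(\theta'-\theta)\sum_jb_j\xi^{\mathsf T}Pd_j-2\theta'\sum_jb_jd_j^{\mathsf T}Pd_j.
$$
We have $0\le\theta'-\theta\le\theta_0\le\theta'$ and $2|\xi^{\mathsf T}Pd_j|\le\xi^{\mathsf T}P\xi+d_j^{\mathsf T}Pd_j$. Hence, near the origin,
$$
\dot V\le-|\xi|^2-\theta_0\sum_jb_jd_j^{\mathsf T}Pd_j+2\ell|P|\,|\xi|S\le-cV+CS^2.
$$
Moreover $|\dot\xi|\le C(\sqrt V+S)$, so (2) and Young's inequality give
$$
\frac d{dt}S^2\le\frac c2V+(C'-2a\tau)S^2.
$$
The positive constants $c,C,C'$ do not depend on $\eta$ or $\tau$. For large $\tau$, therefore, $V+S^2$ decays exponentially near the equilibrium. Fix such a $\tau\ge\tau^\star$. There is then a radius $\rho_0>0$, independent of $\eta$, such that the equilibrium is exponentially stable for initial deviations $|X(0)|\le\rho_0$.

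Next, the vector fields (8) and (16) agree when $|d|\ge2\eta$, so they differ everywhere by $O(\eta)$. The closed loop with (8) is globally Lipschitz and GES. The construction of Lemma II.1 therefore gives it a globally Lipschitz Lyapunov function. Evaluating this function along (1), (16) yields
$$
|X(t)|\le C_1e^{-a_1t}|X(0)|+C_2\eta,
$$
with $a_1,C_1,C_2>0$ independent of $\eta$. Choose $\eta$ so that $C_2\eta\le\rho_0/2$. As long as $|X(t)|\ge\rho_0$, we have $|X(t)|\le2C_1e^{-a_1t}|X(0)|$. Once the ball of radius $\rho_0$ is reached, the local estimate applies. This proves GES. Eventually $|d|\le\eta$, and then $\theta=0$. ∎

### D. A Limit on the Convergence Rate

The rate in (11) deteriorates exponentially with $R$. We now show that this is forced, already for linear plants with two inputs. Let $\mathcal M_{\kappa,R}$ be the set of $M\in\mathbb R^{2\times2}$ for which $\xi\mapsto-M\xi$ lies in $\mathcal F(1,1/\kappa,R)$. Consider the plants
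$$
z=M\,g(s)u+w,\qquad g(s)=\frac{1-s}{(1+s)^2},\qquad M\in\mathcal M_{\kappa,R},\tag{17}
$$
realized by a fixed minimal realization of $g(s)I_2$ followed by $M$. The goal is $\bar z=0$, which is the case $H_z=I$, $H_u=0$, $w_c=0$ of (3).

Apply Theorem III.2 to the controller $\tau\dot\xi=-z$, $u=\xi$. Since $|M|\le1$, one absolute value of $\tau$ serves for all of these plants. The resulting rate is at least $c(1+3\kappa)^{-15R}$, with an absolute constant $c>0$.

**Theorem IV.4 (Rate Limit).** Let $R\ge5$ and $\kappa>5$. Consider any $C^1$ controller $\dot\xi=f_c(\xi,z)$, $u=k_c(\xi,z)$ of finite order. Suppose that, for every plant (17) and every $w$, the closed loop has a unique equilibrium, that $z=0$ there, and that it is locally exponentially stable with rate $\gamma>0$. Then
$$
1+\frac1\gamma\ge\Big(\frac\kappa5\Big)^{R/22}.
$$

Thus, for $R\ge5$ and $\kappa\ge10$, the infimum of $\ln(1+1/\gamma)$ over these controllers is within absolute constant factors of $R\ln\kappa$. This is a worst-case statement. It does not say that the slowdown is needed for a particular architecture, or when the Jacobians are Hurwitz.

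*Proof. Step 1: linearization.* At $w=0$, the equilibrium has $z=0$, $u=0$ and zero plant state. It is therefore the same for all $M$. Let $u=-K(s)z$ be the linearized controller, and let
$$
Y_M=gK(I+gMK)^{-1}
$$
be the closed-loop transfer matrix from $w$ to $-g(s)u$. It is real rational and holomorphic on $\operatorname{Re}s>-\gamma$.

The transfer matrix from $w$ to $u$ is also holomorphic there, and $g(1)=0$, so $Y_M(1)=0$. The transfer matrix from $w$ to $z$ is $I-MY_M$. It vanishes at $s=0$, by the implicit function theorem and exact regulation, so $Y_M(0)=M^{-1}$. Direct calculation gives
$$
Y_M-Y_{M'}=Y_M(M'-M)Y_{M'}.\tag{18}
$$

*Step 2: a derivative bound.* Suppose that $\mathcal M_{\kappa,R}$ contains the closed ball of radius $\rho$ about $M$. For real unit vectors $v_1,v_2$ and $t\in[-\rho,\rho]$, set $\varphi_t=v_2^{\mathsf T}Y_{M+tv_1v_2^{\mathsf T}}v_1$. By (18),
$$
(1+t\varphi_0)(1-t\varphi_t)=1.
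$$
Hence $\rho\varphi_0$ omits $(-\infty,-1]\cup[1,\infty)$. The principal square root $\Phi=\sqrt{(1+\rho\varphi_0)/(1-\rho\varphi_0)}$ therefore maps $\operatorname{Re}s>-\gamma$ holomorphically into the right half-plane, and is positive for real $s$. For real $s>-\gamma$, the Schwarz–Pick lemma gives
$$
\frac{\rho|\varphi_0'(s)|}{1-\rho^2\varphi_0(s)^2}=\frac{|\Phi'(s)|}{\Phi(s)}\le\frac1{s+\gamma}.
$$
Since $v_1,v_2$ were arbitrary,
$$
|Y_M'(s)|\le\frac1{\rho(s+\gamma)}.\tag{19}
$$

*Step 3: an annulus with a narrow gap.* Identify complex numbers with rotation-dilation matrices. Define $\delta\in(0,\pi/6]$ by $\sin\delta=5/(2R)$, so that $\delta\le5\pi/(6R)$. Set
$$
\mathcal A=\{\varrho e^{i\vartheta}:\ 4/\kappa\le\varrho\le4/5,\ \ |\vartheta|\le\pi-\delta\}.
$$
For $M\in\mathcal A$ and $\lambda\ge0$, the complex number $\lambda+M$ has modulus at least $\max\{\lambda,|M|\}\sin\delta$. Let $\Delta$ be any real matrix with $|\Delta|\le5|M|/(4R)$. Then $|M+\Delta|\le1$, and the least singular value of $\lambda I+M+\Delta$ is at least
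$$
\frac{5}{4R}\max\{\lambda,|M|\}\ge\frac{\lambda+|M|/4}{R}\ge\frac{\lambda+1/\kappa}{R}.
$$
Thus (19) holds for every $M\in\mathcal A$, with $\rho=5|M|/(4R)$.

*Step 4: the controller must pass through the gap.* Fix $M_0\in\mathcal A$, and let $s_0\in(0,1]$ be the first zero of $\det Y_{M_0}$ on $[0,1]$. On $[0,s_0)$ define $Z=Y_{M_0}^{-1}-M_0$. Then $Z(0)=0$, and $Z$ is unbounded as $s\uparrow s_0$. By (18),
$$
(Z+M)Y_M=I\quad\text{for all }M\in\mathcal A.\tag{20}
$$
Write the real matrix $Z(s)$ as the map $v\mapsto\chi_1(s)v+\chi_2(s)\bar v$ on $\mathbb C$. Then
$$
\det(Z+M)=|\chi_1+M|^2-|\chi_2|^2,\qquad|Z+M|=|\chi_1+M|+|\chi_2|.
$$
The determinant is positive at $s=0$ and never vanishes, by (20). Hence
$$
|\chi_2|<|\chi_1+M|\quad\text{for all }M\in\mathcal A.\tag{21}
$$
In particular, $\chi_1$ is unbounded and $-\chi_1$ never lies in $\mathcal A$. There is therefore an interval $[s_1,s_2]\subset[0,s_0)$ on which $|\chi_1|$ goes from $4/\kappa$ to $4/5$ while remaining between these values.

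For each $s$ in this interval, $-\chi_1(s)$ lies in the gap of $\mathcal A$. Choose $M\in\mathcal A$ on the nearer edge of the gap, with $|M|=|\chi_1(s)|$. Then $|\chi_1+M|\le\delta|\chi_1|$, and (21) gives $|Z+M|\le2\delta|\chi_1|$.

Differentiating (20) with $M$ fixed gives $Z'=-(Z+M)Y_M'(Z+M)$. By (19),
$$
\frac{|\chi_1'|}{|\chi_1|}\le\frac{|Z'|}{|\chi_1|}\le\frac{16R\delta^2}{5(s+\gamma)}\le\frac{22}{R(s+\gamma)}.
$$
Integrating over $[s_1,s_2]\subset[0,1]$ yields $\ln(\kappa/5)\le(22/R)\ln(1+1/\gamma)$. ∎

## V. Examples

### A. Frequency Control over a Directed Network

Consider the optimal frequency control problem of [1], for a power system model satisfying Assumption II.1. At each of $m$ buses, the steady-state frequency deviation is $\bar\omega=(\mathbf 1^{\mathsf T}\bar u-w)/\beta$ with $\beta>0$. The goal is to minimize $f_0(\bar u)=\sum_if_i(\bar u_i)$ subject to $\bar\omega=0$. Assume that the $f_i$ have Lipschitz derivatives, with $f_i''$ in a fixed compact subinterval of $(0,\infty)$ almost everywhere. Consider the distributed controller
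$$
\tau\dot u_i=-\sum_ja_{ij}\big(f_i'(u_i)-f_j'(u_j)\big)-k_i\omega_i.\tag{22}
$$
The weights $a_{ij}\ge0$ define a directed graph with Laplacian $\mathcal L$, and $k_i\ge0$. We assume only that $k_i>0$ at some globally reachable node.

The kernel of $\mathcal L$ is then spanned by $\mathbf 1$, and $\mathcal L$ has a left null vector $\nu\ge0$ which is positive at the globally reachable nodes [23]. Thus $\nu^{\mathsf T}k>0$. At an equilibrium, multiplication by $\nu^{\mathsf T}$ gives $\bar\omega=0$. The marginal costs then agree, so the equilibrium is optimal.

The reduced Jacobians are $-(\mathcal LQ+k\mathbf 1^{\mathsf T}/\beta)$, with $Q\succ0$ diagonal. Suppose that
$$
(\lambda I+\mathcal LQ)v+k\mathbf 1^{\mathsf T}v/\beta=0.
$$

- If $\lambda>0$, then $\lambda I+\mathcal LQ=(\lambda Q^{-1}+\mathcal L)Q$ has a nonnegative inverse, since the first factor is a strictly diagonally dominant M-matrix. We obtain $\big(1+\mathbf 1^{\mathsf T}(\lambda I+\mathcal LQ)^{-1}k/\beta\big)\mathbf 1^{\mathsf T}v=0$. Hence $\mathbf 1^{\mathsf T}v=0$, and so $v=0$.
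- If $\lambda=0$, multiplication by $\nu^{\mathsf T}$ gives $\mathbf 1^{\mathsf T}v=0$. Then $v$ is a multiple of the positive vector $Q^{-1}\mathbf 1$, and again $v=0$.

Lemma III.1 applies after mollifying the costs. By Theorem III.2, one washout bank, copied at each bus, makes the optimal dispatch GES for all costs in the class and all $\tau\ge\tau^\star$.

Without the bank, (22) can fail. Take $m=3$, $\beta=1$, $k=(0,0,1)$, $Q=\operatorname{diag}(1/30,1,1)$, and the nonzero weights $a_{12}=30$, $a_{23}=1$. The reduced characteristic polynomial is $(s+1)^3+(s+1)+30$, which has the unstable roots $(1\pm i\sqrt{31})/2$.

### B. Approximate Sensitivities and Hard Input Limits

Suppose that there are no engineering constraints, and that only an estimate $\hat G$ of $D\pi_z\in\mathcal G$ is available. Keep the assumptions on the plant and on $g_0$. Let $f_0$ be closed, proper and strongly convex, so that it may contain barriers or hard limits. Its conjugate $f_0^*$ has a Lipschitz gradient, with Hessians almost everywhere in a compact convex set $\mathcal P$ of positive semidefinite matrices. We take $\mathcal P$ to contain $0$.

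Adding a lag to the inversion-based controller of [1] gives
$$
\tau\dot\xi=-\xi-\hat G^{\mathsf T}\nabla g_0(z),\qquad u=\nabla f_0^*(\xi).
$$
The input remains in the domain of $f_0$ at all times. Equilibria satisfy $0\in\partial f_0(u)+\hat G^{\mathsf T}\nabla g_0(z)$. These are the approximate solutions studied in [9], and they need not be optimal when $\hat G$ is inexact.

The reduced Jacobians are $-(I+\hat G^{\mathsf T}Q_gGP)$. Since $P/(1+\lambda)\in\mathcal P$ whenever $P\in\mathcal P$ and $\lambda\ge0$, the hypothesis of Lemma III.1 reduces to
$$
\det(I+\hat G^{\mathsf T}Q_gGP)\ne0\quad\text{for all }(Q_g,G,P)\in\mathcal Q_g\times\mathcal G\times\mathcal P.
$$
Under this condition, the washout bank gives GES for $\tau\ge\tau^\star$. Nonsingularity of the equilibrium equations thus takes the place of the strong monotonicity used in [9]. The condition holds automatically when $\mathcal G=\{\hat G\}$.

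## VI. Conclusions

For globally Lipschitz, uniformly stable plants, a bank of linear washout filters turns a uniform eigenvalue test on the reduced Jacobians into global exponential stability. For the cost classes of Assumption II.2, the low-gain OSS problem is therefore globally solvable for convex costs exactly when it is locally solvable for quadratic ones, with the same communication structure. The worst-case exponent of the convergence rate is optimal up to a constant factor among $C^1$ time-invariant controllers. Open directions include the best global rate when the Jacobians are Hurwitz, and the treatment of barrier functions on plant outputs.
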